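# Contextual Dueling Bandits by Fictitious Play with a Sidestep

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the problem of learning a randomized policy from pairwise comparisons when the policy class is accessible only through a classification oracle. Dudík, Hofmann, Schapire, Slivkins and Zoghi (2015) proved that an $\varepsilon$-approximate von Neumann winner can be learned with data and computation polynomial in the number of actions $K$, in $1/\varepsilon$, and in the logarithm of the number of policies. We give a short proof of a stronger guarantee. Recording each duel as a winner and a loser makes the empirical game matrix a rotation by a right angle. Fictitious play with one added sideways step solves this game, and its analysis is the expansion of one square. The only other ingredient is the Chernoff bound for binomial variables. The number of oracle calls falls to $O(K^2/\varepsilon^2)$, and no other bound gets worse.

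**Keywords:** contextual dueling bandits, von Neumann winner, classification oracle, fictitious play.

## 1. Introduction

We consider a learner who sees a context, tries two of $K$ actions, and is told only which one did better. A search engine that compares two rankings on a user's query is the standard example. Such preferences can be cyclic, so a class $\Pi$ of policies may have no best member. Dudík et al. (2015) therefore proposed to seek a *von Neumann winner*, a mixture of policies that no member of $\Pi$ defeats on average.

Their main theorem, in Section 6 of their paper, shows that this goal is feasible even when $\Pi$ is too large to list. Write $\Psi=\ln(|\Pi|/\delta)$. From $m=O(K^2\Psi/\varepsilon^2)$ uniformly random duels, an $\varepsilon$-approximate von Neumann winner can be computed with probability $1-\delta$. The computation uses $N$ calls to a classification oracle, $O(mKN)$ further time, and $O(bN)$ storage for $b$-bit policies. Its output mixes at most $N$ policies. They prove this for two algorithms, shown in the first two rows below.

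| Algorithm | Oracle calls $N$ | How the empirical game is solved |
|---|---|---|
| `SparringFPL` | $O(K^6\Psi/\varepsilon^4)$ | two randomized learners, the Kalai–Vempala theorem, a martingale bound |
| `ProjectedGD` | $O(K^8/\varepsilon^4)$ | gradient ascent, with a second game solved for each projection |
| `SidestepFP` (this paper) | $O(K^2/\varepsilon^2)$ | one linear update and one identity |

**Contributions.** We prove the guarantee in the last row, which implies the resource bounds in both of the others. The difficulty in the original proof is to keep a no-regret learner inside the convex hull of the policies. We avoid it in two steps.

First, in Section 3, we describe a policy by the duels in which it picks the winner and those in which it picks the loser. Every statistic we need is then binomial. Moreover, the game matrix is both skew-symmetric and orthogonal.

Second, in Section 4, we repeatedly take a best response to a vector that need not represent a mixture of policies. This vector moves a little toward each response, as in fictitious play, and also at a right angle to that direction. The quadratic error terms of the two moves cancel exactly. As a result, we never project the vector or bound its length. We also need no perturbations, no regret theorem and no minimax theorem.

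The complete proof of the main theorem occupies Appendices A.1–A.3. Because the original statement names two particular algorithms, Appendix B also proves it for those algorithms. Nothing else depends on that appendix.

**Other related work.** The closest precursor of our iteration is due to Juditsky and Nemirovski (2016, Sections 3.3.5, 4 and 5); see also Cox et al. (2017). They solve monotone variational inequalities with a linear optimization oracle. Their method builds a dual problem from a Fenchel-type representation, runs a proximal algorithm on it, and transfers an accuracy certificate back.

The idea of responding to an infeasible point and averaging the responses is theirs, as is the resulting $1/\sqrt N$ rate. Our sideways direction is their dual operator, and our update can be read as a semi-implicit step along it. Applied directly to the game of Dudík et al., their theory would already give $O(K^4/\varepsilon^2)$ calls. What we add is the winner–loser encoding, the exact identity that replaces this machinery, and a further saving of $K^2$.

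Fictitious play is due to Brown (1951). Telescoping a squared distance is the usual way to analyze gradient methods, as in Zinkevich (2003). That one player suffices in a symmetric game goes back to Brown and von Neumann (1950), and Swamy et al. (2024) use this for preference learning.

Saha and Krishnamurthy (2022) obtain $\sqrt T$ regret for contextual dueling bandits, but assume realizability and a regression oracle. Okoroafor et al. (2026) solve a family of stochastic games with oracles, using regularized leaders and a Frank–Wolfe subroutine. Our proofs invoke none of these results.

## 2. Dueling bandits with context

There are $K$ actions and a finite class $\Pi$ of policies, each a map from contexts to actions. In every round, a pair $(x,P)$ is drawn independently from an unknown distribution. Here $x$ is a context, and $P\in[-1,1]^{K\times K}$ satisfies $P^\top=-P$. The learner sees $x$, chooses actions $(a,a')$, and observes an outcome $r\in\{-1,+1\}$ with mean $P(a,a')$. The action $a$ wins if $r=+1$, and $a'$ wins otherwise.

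The advantage of policy $\pi$ over policy $\rho$ is
$$M(\pi,\rho)=\mathbb E\big[P(\pi(x),\rho(x))\big]=-M(\rho,\pi).$$

**Learning goals.** In the *explore-then-exploit* scenario, the learner runs $m$ duels and then outputs a distribution $W$ on $\Pi$. This is an *$\varepsilon$-approximate von Neumann winner* if
$$\mathbb E_{\pi\sim W}\,M(\rho,\pi)\le\varepsilon\qquad\text{for every }\rho\in\Pi.$$
In the online scenario, the learner plays $T$ rounds and is judged by its *regret*,
$$\max_{\rho\in\Pi}\ \sum_{t=1}^T\tfrac12\big[P_t(\rho(x_t),a_t)+P_t(\rho(x_t),a'_t)\big].\tag{1}$$
To exclude trivial cases, we take $|\Pi|\ge2$, $0<\varepsilon\le1$ and $0<\delta<1$.

**Classification oracle.** Given contexts $x_1,\dots,x_m$ and costs $c_1,\dots,c_m\in\mathbb R^K$, the oracle returns a policy minimizing $\sum_i c_i(\pi(x_i))$, together with its actions on these contexts. Ties may be broken arbitrarily. As in Dudík et al., the answer takes $O(b)$ bits.

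Arithmetic operations and stored numbers have unit cost. Storage is counted apart from the sample and a constant number of vectors the size of one oracle input, which all three algorithms must hold.

## 3. Explore-then-exploit by counting winners and losers

We use uniform exploration: in rounds $i=1,\dots,m$, the actions $a_i$ and $a'_i$ are chosen independently and uniformly. Let $a_i^+$ be the winner of the duel and $a_i^-$ the loser. The two coincide if $a_i=a'_i$.

**The empirical game.** For each policy $\pi$, define $v_\pi=(p_\pi,q_\pi)\in\{0,1\}^{2m}$ by
$$p_\pi(i)=\mathbf 1\{\pi(x_i)=a_i^+\},\qquad q_\pi(i)=\mathbf 1\{\pi(x_i)=a_i^-\}.$$
Thus $p_\pi\cdot q_\rho$ counts the duels in which the action of $\pi$ defeated the action of $\rho$. Let $J$ be the linear map $J(p,q)=(q,-p)$ on $\mathbb R^{2m}$. Then
$$v_\pi^\top Jv_\rho=p_\pi\cdot q_\rho-p_\rho\cdot q_\pi$$
is the number of wins minus the number of losses of $\pi$ against $\rho$. The map $J$ turns every vector $d$ through a right angle:
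$$d^\top Jd=0,\qquad \|Jd\|=\|d\|.\tag{2}$$
Norms are Euclidean unless marked otherwise.

For any $z=(p,q)\in\mathbb R^{2m}$, one oracle call finds a policy maximizing $v_\pi^\top Jz$. The costs to use are
$$c_i(a)=p(i)\,\mathbf 1\{a=a_i^-\}-q(i)\,\mathbf 1\{a=a_i^+\}.\tag{3}$$

**Statistical guarantees.** The net win counts estimate $M$. The vectors $v_\pi$ are also short, because a policy's action takes part in only about a $2/K$ fraction of the duels.

**Lemma 1.** *Let $m\ge 64K^2\varepsilon^{-2}\ln(2|\Pi|/\delta)$. With probability at least $1-\delta$, all $\pi,\rho\in\Pi$ satisfy*
$$\Big|\frac{K^2}{2m}\,v_\pi^\top Jv_\rho-M(\pi,\rho)\Big|\le\frac\varepsilon2\qquad\text{and}\qquad\|v_\pi\|^2\le\frac{4m}K.$$

The proof is in Appendix A.1.

**End-to-end guarantees.** Running the algorithm of Section 4 on this sample gives our main result.

**Theorem 2.** *Let*
$$m=\big\lceil 64K^2\varepsilon^{-2}\ln(2|\Pi|/\delta)\big\rceil,\qquad N=\big\lceil 64K^2\varepsilon^{-2}\big\rceil.$$
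*After $m$ rounds of uniform exploration, `SidestepFP` returns an $\varepsilon$-approximate von Neumann winner with probability at least $1-\delta$. It makes $N$ oracle calls, takes $O(mKN)$ further time and uses $O(bN)$ storage. Its output is supported on at most $N$ policies.*

In the online scenario, the learner explores first and then draws both actions from the computed mixture in every remaining round.

**Theorem 3 (regret).** *For any horizon $T$, this strategy can be tuned to have regret $O(K^{2/3}T^{2/3}\Psi^{1/3})$ with probability at least $1-\delta$. It explores for $m=O(K^{2/3}T^{2/3}\Psi^{1/3})$ rounds and makes $N=O(K^{2/3}T^{2/3}\Psi^{-2/3})$ oracle calls. Computing the mixture takes $O(mKN)$ further time and $O(bN)$ storage.*

## 4. Solving the empirical game with `SidestepFP`

The algorithm maintains a fictitious opponent $z_t\in\mathbb R^{2m}$. Its step sizes are
$$\lambda=\frac1{N+1},\qquad \eta=\sqrt{\lambda(1-\lambda)}=\frac{\sqrt N}{N+1}.$$

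- Set $z_1=0$.
- For $t=1,\dots,N$:
  - Call the oracle to find $\pi_t\in\arg\max_{\pi\in\Pi}v_\pi^\top Jz_t$, and write $w_t=v_{\pi_t}$.
  - Set $z_{t+1}=(1-\lambda)z_t+\lambda w_t+\eta J(w_t-z_t)$.
- Output the uniform distribution on the list $\pi_1,\dots,\pi_N$.

Without the last term of the update, this is fictitious play with a constant step. Averaging $z_t$ with $w_t$ leaves a slack of $\lambda(1-\lambda)\|w_t-z_t\|^2$ in the convexity inequality for squared distance. We chose $\eta$ so that this slack equals the squared length of the sidestep.

**Lemma 4.** *If $\|v_\pi\|\le R$ for all $\pi\in\Pi$, then every $\rho\in\Pi$ satisfies*
$$\frac1N\sum_{t=1}^N v_\rho^\top Jw_t\le\frac{2R^2}{\sqrt N}.$$

We prove this in Appendix A.2, and deduce Theorems 2 and 3 in Appendices A.3 and A.4.

## Appendix A. Analysis of `SidestepFP`

### A.1 The sample (proof of Lemma 1)

We use the Chernoff bound in the following form. If $X$ is binomial with mean at most $\mu$, and $0<\gamma\le1$, then
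$$\Pr\big[\,|X-\mathbb EX|>\gamma\mu\,\big]\le2e^{-\gamma^2\mu/4}.\tag{4}$$
Indeed, $\mathbb Ee^{s(X-\mathbb EX)}\le e^{\mu(e^s-1-s)}\le e^{\mu s^2}$ for $|s|\le1$, and Markov's inequality with $s=\pm\gamma/2$ gives (4).

A duel has winner $a$ and loser $a'$ in two disjoint ways: the pair $(a,a')$ is drawn and $r=+1$, or the pair $(a',a)$ is drawn and $r=-1$. Given $(x,P)$, each has probability $(1+P(a,a'))/(2K^2)$, even when $a=a'$. Also, $\|v_\pi\|^2$ counts how many of the $2m$ sampled actions agree with $\pi$. Hence
$$p_\pi\cdot q_\rho\sim\mathrm{Bin}\Big(m,\frac{1+M(\pi,\rho)}{K^2}\Big),\qquad\|v_\pi\|^2\sim\mathrm{Bin}\Big(2m,\frac1K\Big).$$

Apply (4) to the first family with $(\mu,\gamma)=(2m/K^2,\varepsilon/4)$, and to the second with $(\mu,\gamma)=(2m/K,1)$. The total failure probability is at most $4|\Pi|^2e^{-\varepsilon^2m/(32K^2)}\le\delta$.

Outside this event, every $\|v_\pi\|^2$ is at most $4m/K$, and every $p_\pi\cdot q_\rho$ is within $\varepsilon m/(2K^2)$ of its mean. So $v_\pi^\top Jv_\rho$ is within $\varepsilon m/K^2$ of its mean, which is $2mM(\pi,\rho)/K^2$. ∎

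### A.2 The iteration (proof of Lemma 4)

Fix $u=v_\rho$ and a round $t$. Write $z=z_t$, $w=w_t$, $d=w-z$ and $y=(1-\lambda)z+\lambda w$, so that $z_{t+1}=y+\eta Jd$. Then
$$\begin{aligned}
\|u-y\|^2&=(1-\lambda)\|u-z\|^2+\lambda\|u-w\|^2-\lambda(1-\lambda)\|d\|^2,\\
\|u-z_{t+1}\|^2&=\|u-y\|^2-2\eta\,(u-w)^\top Jd+\eta^2\|d\|^2.
\end{aligned}$$
The second line uses (2) and the fact that $y-w$ is a multiple of $d$. The terms in $\|d\|^2$ cancel, leaving the identity
$$\|u-z_{t+1}\|^2=(1-\lambda)\|u-z\|^2+\lambda\|u-w\|^2-2\eta\,(u-w)^\top Jd.\tag{5}$$

Since $w^\top Jw=0$ and $w$ is a best response to $z$,
$$(u-w)^\top Jd=u^\top Jw+\big(w^\top Jz-u^\top Jz\big)\ge u^\top Jw.$$
Since $u$ and $w$ are nonnegative, $\|u-w\|^2\le2R^2$. Therefore (5) gives
$$2\eta\,u^\top Jw_t\le\|u-z_t\|^2-\|u-z_{t+1}\|^2+2\lambda R^2.$$
Summing over $t$, with $z_1=0$, we obtain
$$2\eta\sum_{t=1}^Nu^\top Jw_t\le(1+2\lambda N)R^2\le\frac{4N}{N+1}R^2=4\eta\sqrt N\,R^2.$$
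Divide by $2\eta N$. ∎

### A.3 Combining the lemmas (proof of Theorem 2)

On the event of Lemma 1, Lemma 4 applies with $R^2=4m/K$. For every $\rho\in\Pi$,
$$\frac1N\sum_{t=1}^NM(\rho,\pi_t)\le\frac\varepsilon2+\frac{K^2}{2m}\cdot\frac{8m}{K\sqrt N}=\frac\varepsilon2+\frac{4K}{\sqrt N}\le\varepsilon.$$
Each of the $N$ iterations writes the $mK$ costs in (3), calls the oracle once, updates $2m$ numbers and stores one policy. This gives the resource bounds. ∎

### A.4 The online scenario (proof of Theorem 3)

Here and in Appendix B we use the Azuma–Hoeffding inequality. It states that a sum of $n$ martingale differences, each at most $c$ in absolute value, exceeds $c\sqrt{2n\ln(1/\delta')}$ with probability at most $\delta'$.

Set $\varepsilon=(K^2\Psi/T)^{1/3}$, so that the claimed regret is $O(\varepsilon T)$. If $\varepsilon>1$, arbitrary play achieves this without oracle calls. Otherwise, apply Theorem 2 with $\delta/2$ in place of $\delta$. This gives the stated $m$ and $N$. Exploration, cut off at round $T$ if necessary, contributes at most $m=O(\varepsilon T)$ to (1).

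Condition on an exploration sample for which Theorem 2 succeeds. For each $\rho$, the remaining summands in (1) are independent, lie in $[-1,1]$, and have mean at most $\varepsilon$. By Azuma–Hoeffding and a union bound, with probability at least $1-\delta/2$ their sum is at most
$$\varepsilon T+2\sqrt{2T\ln(2|\Pi|/\delta)}$$
for every $\rho$. This is $O(\varepsilon T)$, because $\sqrt{T\Psi}=\varepsilon^{3/2}T/K\le\varepsilon T$. ∎

## Appendix B. Analysis of `SparringFPL` and `ProjectedGD`

This appendix proves the theorem of Dudík et al. for their own algorithms. For `ProjectedGD`, the descent inequality of Frank and Wolfe (1956) replaces their analysis of an inner game. For `SparringFPL`, we write out the standard arguments of Kalai and Vempala (2003) and Freund and Schapire (1999), and claim nothing new.

**Theorem 5 (Dudík et al., 2015).** *With $m=O(K^2\Psi/\varepsilon^2)$, the conclusions of Theorem 2 hold for `ProjectedGD` with $N=O(K^8/\varepsilon^4)$, and for `SparringFPL` with $N=O(K^6\Psi/\varepsilon^4)$.*

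Their regret theorem follows from this by the argument of Appendix A.4.

### B.1 Reduction to a duality gap

Let $L=K^2$. Define $e_\pi\in\mathbb R^{mK}$ by $e_\pi(i,a)=\mathbf 1\{\pi(x_i)=a\}/\sqrt m$, and let $C$ be the convex hull of these vectors. Every $w\in C$ is nonnegative, with $\|w\|\le1$ and $\|w\|_1=\sqrt m$.

Let $B$ have entry $Lr_i$ at position $((i,a_i),(i,a_i'))$ for each $i$, and zeros elsewhere. Each row and column has at most one nonzero entry. So $B$ and $B^\top$ have operator norm at most $L$ in both $\ell_1$ and $\ell_2$.

We have $e_\pi^\top Be_\rho=(K^2/m)(X_+-X_-)$, where $X_\pm$ counts the rounds with $(a_i,a'_i,r_i)=(\pi(x_i),\rho(x_i),\pm1)$. These counts are binomial with means $m(1\pm M(\pi,\rho))/(2K^2)$. Take $m=\lceil512K^2\varepsilon^{-2}\ln(4|\Pi|/\delta)\rceil$ and apply (4) with $(\mu,\gamma)=(m/K^2,\varepsilon/8)$. With probability at least $1-\delta/2$,
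$$|e_\pi^\top Be_\rho-M(\pi,\rho)|\le\varepsilon/4\qquad\text{for all }\pi,\rho.\tag{6}$$

Both algorithms produce $w_t,u_t\in C$ for $t=1,\dots,n$, with averages $\bar w$ and $\bar u$. They output the mixture of policies that forms $\bar w$. It suffices to show that, with probability at least $1-\delta/2$,
$$w^\top B\bar u-\bar w^\top Bu\le\varepsilon/2\qquad\text{for all }w,u\in C.\tag{7}$$
Indeed, (6) and the skew-symmetry of $M$ give $\bar u^\top B\bar u\ge-\varepsilon/4$. Taking $w=\bar u$ and $u=e_\rho$ in (7) yields $\bar w^\top Be_\rho\ge-3\varepsilon/4$. By (6) again, the output is an $\varepsilon$-approximate von Neumann winner.

In both algorithms, each oracle call is accompanied by $O(mK)$ work. The vector $\bar w$ is a convex combination of oracle answers, and one backward pass through the updates recovers the weights. So only (7) and the number of calls remain to be checked.

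### B.2 `ProjectedGD`

Let $n=\lceil81L^2/\varepsilon^2\rceil$ and $\sigma=2/(L\sqrt n)$, and start from any oracle answer $w_1$. Round $t$ computes
$$u_t\in\arg\min_{u\in C}w_t^\top Bu,\qquad z=w_t+\sigma Bu_t,\qquad\nu=\|z-w_t\|/\sqrt n\le2/n.$$
Starting at $y_1=w_t$, it then performs the following steps for $j=1,\dots,n$:
$$s_j\in\arg\min_{s\in C}s\cdot(y_j-z),\qquad y_{j+1}=(1-\nu)y_j+\nu s_j.$$
The next iterate $w_{t+1}$ is the average of $y_1,\dots,y_n$.

Fix $w\in C$. By the choice of $s_j$,
$$\begin{aligned}
\|y_{j+1}-z\|^2-\|y_j-z\|^2&\le2\nu\,(w-y_j)\cdot(y_j-z)+4\nu^2\\
&\le\nu\big(\|w-z\|^2-\|w-y_j\|^2\big)+4\nu^2.
\end{aligned}$$
Sum over $j$, divide by $\nu n$, and use $\|y_1-z\|^2=\nu^2n$ and convexity. This gives
$$\|w-w_{t+1}\|^2\le\|w-z\|^2+5\nu\le\|w-w_t\|^2-2\sigma(w-w_t)^\top Bu_t+\frac{14}n.$$
The same bound holds when $\nu=0$, since then $w_{t+1}=z$.

Now sum over $t$, using $\|w-w_1\|^2\le4$ and $w_t^\top Bu_t\le w_t^\top Bu$. The left side of (7) is at most
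$$\frac{18}{2\sigma n}=\frac{9L}{2\sqrt n}\le\frac\varepsilon2.$$
The number of calls is $O(n^2)=O(K^8/\varepsilon^4)$.

### B.3 `SparringFPL`

Let $n=\lceil784L^2m/\varepsilon^2\rceil$ and $\alpha=\sqrt{2/(L^2n)}$. Write $g(\theta)$ for the oracle's minimizer of $v\cdot\theta$ over $v\in C$.

There are two players. The one choosing $w_t$ has losses $\ell_t=-Bu_t$, and the one choosing $u_t$ has losses $\ell_t=B^\top w_t$. Each plays $g(\theta_{t-1}+\xi_t)$, where $\theta_t=\ell_1+\dots+\ell_t$ is its cumulative loss and $\xi_t$ is its own fresh uniform sample from $[0,1/\alpha]^{mK}$.

Fix either player. We have $\|\ell_t\|_1\le L\sqrt m$, and $|v\cdot\ell_t|\le L$ for $v\in C$. Put $\Phi(\theta)=\mathbb E_\xi\min_{v\in C}v\cdot(\theta+\xi)$. Shifting the cube by $\ell_t$ changes its uniform distribution by at most $\alpha\|\ell_t\|_1$ in total variation. Hence
$$\Phi(\theta_t)-\Phi(\theta_{t-1})\ge\mathbb E_\xi\,g(\theta_t+\xi)\cdot\ell_t\ge\mathbb E_\xi\,g(\theta_{t-1}+\xi)\cdot\ell_t-2\alpha L^2\sqrt m.$$
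Also $\Phi(0)\ge0$, and $\Phi(\theta_n)\le v\cdot\theta_n+\sqrt m/\alpha$ for every $v\in C$. Summing gives
$$\sum_{t=1}^n\mathbb E_\xi\,g(\theta_{t-1}+\xi)\cdot\ell_t-\min_{v\in C}v\cdot\theta_n\le\frac{\sqrt m}\alpha+2\alpha L^2n\sqrt m\le4L\sqrt{mn}.$$

The perturbation $\xi_t$ is independent of the past and of $\ell_t$. By Azuma–Hoeffding, with probability at least $1-\delta/4$, the realized total loss exceeds the sum of these expectations by at most $2L\sqrt{2n\ln(4/\delta)}\le3L\sqrt{mn}$.

Thus, with probability at least $1-\delta/2$, both players have regret at most $7L\sqrt{mn}$. Adding their regrets and dividing by $n$ bounds the left side of (7) by $14L\sqrt{m/n}\le\varepsilon/2$. The number of calls is $2n=O(K^6\Psi/\varepsilon^4)$. This completes the proof of Theorem 5. ∎
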